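# Sharp Almost Sure Gaussian Approximation of Local Empirical Processes Indexed by Bounded Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** Einmahl and Mason approximated the local empirical process indexed by a bounded class of functions by Gaussian processes, with almost sure error $o(\sqrt{\log\log n})$. We keep their setting and their approximating sequence, and impose no entropy or smoothness condition. Suppose that the functions are bounded by one, that the central limit theorem holds, and that the covariances converge at a mild rate. We show that the error can then be reduced to
$$o(1)+\big(\tfrac12+o(1)\big)\log\log n/\sqrt{na_n},$$
where $a_n$ is the probability of the window. The constant $\frac12$ is best possible if the class contains the indicator of a non-null set. For a nondegenerate class satisfying these conditions, the error can be made to tend to zero exactly when $na_n/(\log\log n)^2\to\infty$. A general form of the bound contains the original theorem. Under a uniform Donsker condition, one construction with Brownian bridges serves all bandwidths at once.

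## 1. INTRODUCTION AND MAIN RESULTS

Einmahl and Mason (1997) proved a strong invariance principle for local empirical processes indexed by functions. It includes the approximation of the tail empirical process in Mason (1988) and yields the functional law of the iterated logarithm of Deheuvels and Mason (1994). Its error term may be unbounded, although each approximating process has the same tight law. We determine when the error can instead be made to vanish, and, for classes containing an indicator, how small it can be at and below the critical bandwidth.

Let $X_1,X_2,\ldots$ be i.i.d. in $\mathbb R^d$ with law $\mathbb P$. Fix a point $x$, a Borel set $J$ and invertible bimeasurable maps $h_n$ of $\mathbb R^d$. Put $A_n=x+h_nJ$ and suppose that $a_n=\mathbb P(A_n)>0$. Let $P_n$ be the law of $h_n^{-1}(X_1-x)$ given $X_1\in A_n$.

Let $\mathcal F$ be a class of Borel functions vanishing off $J$. We assume that each member is a pointwise limit of members of a fixed countable subclass. With $f_m=f(h_m^{-1}(\cdot-x))$, the local empirical process is
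$$L_n(f,h_m)=\frac1{\sqrt{na_m}}\sum_{i=1}^n\big(f_m(X_i)-\mathbb Pf_m\big),\qquad L_n(f)=L_n(f,h_n).$$
We write $Lu=\log(u\vee e)$, $LLu=L(Lu)$, and $\|\cdot\|_{\mathcal F}$ for the supremum norm. The $L^2(P_m)$ distance is $e_m$, and $\alpha_N^{(m)}$ is the usual empirical process of a sample of size $N$ from $P_m$. The assumptions are as follows.

**(A)** $a_n\sim d_n$, where $d_n\searrow0$, $nd_n\nearrow\infty$ and $nd_n/LLn\to\infty$.

**(F.i)** $|f|\le K$ for $f\in\mathcal F$.

**(F.ii)** $f\circ h_m^{-1}\circ h_n\in\mathcal F$ for $f\in\mathcal F$ and $m\ge n$.

**(F.iii)** For some probability measure $P_0$, the class $\mathcal F$ is $P_0$-pregaussian, and $P_nf\to P_0f$ and $P_n(ff')\to P_0(ff')$ uniformly in $f,f'\in\mathcal F$.

**(F.iv)** There are positive numbers $b_n\sim a_n$ such that $f\circ h_n^{-1}\in\mathcal F$ and $P_0((ff')\circ h_n^{-1})=b_nP_0(ff')$ for $f,f'\in\mathcal F$.

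A *construction* is a probability space carrying $(X_i)$ and i.i.d. $P_0$-Brownian motions $W_i$. These are centered Gaussian processes on $\mathcal F$ with covariance $P_0(ff')$ and uniformly $e_0$-continuous paths. Set
$$\tilde W_n(f)=\frac1{\sqrt{nb_n}}\sum_{i=1}^nW_i(f\circ h_n^{-1}).$$
By (F.iv), $\tilde W_n$ has the law of $W_1$. Theorem 1.2 of Einmahl and Mason says that if, in addition,
$$\|\alpha^{(n)}_{[na_n]}\|_{\mathcal F}=o_P(\sqrt{LLn}),\tag{1.1}$$
then some construction satisfies
$$\|L_n-\tilde W_n\|_{\mathcal F}=o(\sqrt{LLn})\quad\text{a.s.}\tag{1.2}$$

Our bound involves the mean oscillation
$$\omega_n(\delta)=\max_{n/2<m\le n}E\sup_{e_0(f,f')<\delta}|L_m(f)-L_m(f')|$$
and the covariance error $\gamma_n=(\Delta_nL(1/\Delta_n)LLn)^{1/2}$, where
$$\Delta_n=\sup_{m\ge\sqrt n}\Big(a_m+|b_m/a_m-1|+\sup_{f,f'\in\mathcal F}|P_m(ff')-P_0(ff')|\Big).$$

**Theorem 1.1.** *Assume (A) and (F.i)–(F.iv). There are numbers $\delta_n\downarrow0$, constants $C_\eta$ and a construction such that, with probability one, for every $\eta>0$ and all large $n$,*
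$$\|L_n-\tilde W_n\|_{\mathcal F}\le\eta+\Big(\frac K2+\eta\Big)\frac{LLn}{\sqrt{na_n}}+C_\eta\big(\omega_n(\delta_n)+\gamma_n\big).\tag{1.3}$$

**Remark 1.1.** Theorem 1.1 contains (1.2). Indeed, $\Delta_n\to0$, so $\gamma_n=o(\sqrt{LLn})$. Conditioning on the number of observations in $A_n$ and using (3.2) below gives $E\|L_n\|_{\mathcal F}\le C(E\|\alpha^{(n)}_{[na_n]}\|_{\mathcal F}+1)$. Under (1.1) this is $o(\sqrt{LLn})$ by the Hoffmann-Jørgensen inequality.

We have replaced their measurability condition (S) by pointwise measurability. Their (F.vi) and (F.vii) appear here as (F.iv) and (1.1), in the forms used in their (1.28) and in their proof. The numbering is that of their preprint.

The middle term of (1.3) is unavoidable.

**Theorem 1.2.** *Assume (A) and (F.i)–(F.iv), and let $f\in\mathcal F$ have $P_0f^2>0$. There is $c(f)>0$ such that every construction satisfies*
$$\limsup_{n\to\infty}\frac{\sqrt{na_n}}{LLn}\|L_n-\tilde W_n\|_{\mathcal F}\ge c(f)\quad\text{a.s.}\tag{1.4}$$
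*If $f\ge0$, one may take $c(f)=P_0f^2/(2P_0f)$.*

**Corollary 1.1.** *In addition to the assumptions of Theorem 1.2, suppose that $\gamma_n\to0$.*

*(a) A construction with $\|L_n-\tilde W_n\|_{\mathcal F}\to0$ a.s. exists if and only if $L_n\Rightarrow W_1$ in $\ell^\infty(\mathcal F)$ and $na_n/(LLn)^2\to\infty$.*

*(b) Suppose that $L_n\Rightarrow W_1$, $K=1$, $na_n=O((LLn)^2)$, and $\mathcal F$ contains the indicator of a set of positive $P_0$-measure. Then the least possible value of the lim sup in (1.4) is $\frac12$, and it is attained.*

**Example.** Let $\mathbb P$ be uniform on $J=[0,1]^d$, let $x=0$, and let $h_n$ be multiplication by $a_n^{1/d}$, with $1\ge a_n\searrow0$. Let $\mathcal F$ consist of the indicators of a pointwise measurable Donsker class of subsets of $J$, not all null, which is closed under contractions towards the origin. Here $P_n=P_0$ and $b_n=a_n$. If $na_n\sim c(LLn)^2$, the least possible value of $\limsup\|L_n-\tilde W_n\|_{\mathcal F}$ is $1/(2\sqrt c)$, whatever the class and the dimension. The intervals $[0,t]$ give the tail empirical process.

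If the Gaussian processes have the exact covariance, then (A), (F.iii) and (F.iv) can be dropped and all bandwidths can be treated together. We need the following condition.

**(U)** For each $\delta>0$ the $\delta$-covering numbers of $(\mathcal F,e_m)$ are bounded in $m\ge1$, and
$$\lim_{\delta\downarrow0}\limsup_{N\to\infty}\sup_{m\ge1}E\sup_{e_m(f,f')<\delta}|\alpha_N^{(m)}(f)-\alpha_N^{(m)}(f')|=0.$$

For a bounded class this holds for every $\mathbb P$ under the uniform entropy condition; see van der Vaart and Wellner (1996, Section 2.8). By symmetrization it also holds if $\mathcal F$ is $P_0$-Donsker and $C^{-1}P_0\le P_m\le CP_0$ for all $m$.

**Theorem 1.3.** *Assume (F.i), (F.ii) and (U). One can construct $(X_i)$ and i.i.d. $\mathbb P$-Brownian bridges $B_i$ such that, with probability one, for every $\eta>0$, all large $n$ and all $m$ with $na_m\ge1$,*
$$\sup_{f\in\mathcal F}\Big|L_n(f,h_m)-\frac1{\sqrt{na_m}}\sum_{i=1}^nB_i(f_m)\Big|\le\eta+\Big(\frac K2+\eta\Big)\frac{LLn}{\sqrt{na_m}}.$$

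**Remark 1.2.** Rates of approximation are known for classes with more structure. Komlós, Major and Tusnády (1975) treat intervals. Rio (1994) and Cattaneo and Yu (2024) use entropy and variation bounds, and Berthet and Mason (2006) and Cattaneo, Masini and Underwood (2026) use entropy bounds. Varron (2012) studies the tail empirical process uniformly in the bandwidth, on the scale $\sqrt{LLn}$. We give no rate for the first term of (1.3), and we do not treat unbounded classes, for which see Einmahl and Mason (1998).

The method of Dudley and Philipp (1983), which Einmahl and Mason combined with a theorem of Zaitsev (1987), couples the processes on a finite net. For an error $o(1)$ it needs mesh about $(LLn)^{-1/2}$, and it loses a power of the size of the net. This loss is too large near the threshold in Corollary 1.1.

In Section 2 we avoid it by checking the criterion of Strassen (1965) directly, using upper and lower deviation bounds with the same exponent. The upper bound uses a finite splitting of the index set, in the spirit of Talagrand (1984). The lower bound uses a change of measure, as in Cramér's method, and the square root transformation for Poisson variables. In Section 3 we join the couplings together by the method of conditional expectations of Erdős and Selfridge (1973). The proof of Theorem 1.2 is of Erdős–Rényi (1970) type. Its constant comes from the positivity of the empirical measure, an obstruction studied at fixed sample size by Huang, Lin, Wang and Pang (2026).

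## 2. A COUPLING INEQUALITY WITH AN EXACT CONSTANT

We work in a Euclidean space of any finite dimension. Let $\Pi$ be a Poisson process with finite intensity $\nu$ of bounded support, let $S=\int y\,(\Pi-\nu)(dy)$, and let $G$ be a centered Gaussian vector. The letter $V$ stands for $S$ or $G$.

Let $\sigma_V(u)$ be the standard deviation of $\langle u,V\rangle$, and let $\mathcal K_V$ be the ellipsoid with support function $\sigma_V$. Thus $\mathcal K_S=\{\int yw\,d\nu:\int w^2d\nu\le1\}$. The support function of a set $\mathsf M$ is written $H_{\mathsf M}$. For the inequalities of Sudakov, Lévy and Hoffmann-Jørgensen, see Ledoux and Talagrand (1991).

**Fact 2.1.** *Let $\mathcal U$ be a bounded set and $Z=\sup_{u\in\mathcal U}\langle u,V\rangle$. Suppose that $\sigma_V\le\sigma$ on $\mathcal U$. If $V=S$, suppose that $|\langle u,y\rangle|\le M$ for $u\in\mathcal U$ and $\nu$-a.e. $y$. If $V=G$, put $M=0$. For $\lambda,\eta>0$,*
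$$P\big(Z>7EZ+\sigma\sqrt{2\lambda}+M\lambda/2\big)\le e^{-\lambda},\tag{2.1}$$
$$P\big(Z>C_\eta(EZ+\sigma\sqrt\lambda)+\eta M\lambda\big)\le e^{-\lambda},\tag{2.2}$$
*where $C_\eta$ depends only on $\eta$.*

For $G$ this is Gaussian concentration. For $S$, put $v=\sigma^2+2MEZ$ and $\varphi(u)=(1+u)\log(1+u)-u$. The inequality of Bousquet (2002), applied to binomial approximations of $\Pi$, gives in the limit
$$P(Z>EZ+z)\le e^{-vM^{-2}\varphi(Mz/v)},\qquad P\big(Z>EZ+\sqrt{2v\lambda}+M\lambda/3\big)\le e^{-\lambda}.$$
The second bound and $2\sqrt{\lambda MEZ}\le6EZ+M\lambda/6$ give (2.1). Since $\varphi(u)\ge\min(c_\eta u^2,2u/\eta)$, the first bound is at most $e^{-\lambda}$ for $z=\sqrt{v\lambda/c_\eta}+\eta M\lambda/2$. Splitting $\sqrt{\lambda MEZ}$ in the same way gives (2.2).

**Lemma 2.1.** *Let $q$ be a seminorm with $q\le M$ $\nu$-a.e. Suppose that $\sigma_S(u),\sigma_G(u)\le\sigma$ whenever $|\langle u,\cdot\rangle|\le q$. Let $S,S',G$ be independent, with $S'$ a copy of $S$. If $\psi$ is convex and 1-Lipschitz for $q$, then*
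$$\operatorname{Var}\psi(S-S'+G)\le3\sigma^2+4MEq(S).$$

*Proof.* Let $u(\cdot)$ be a measurable subgradient of $\psi$. The increment $\psi(S+y)-\psi(S)$ lies between $a=\langle u(S),y\rangle$ and $b=\langle u(S+y),y\rangle$, so its square is at most $a^2+2M(b-a)$. The Poincaré inequality and Mecke's formula (Last and Penrose (2018)) give
$$\operatorname{Var}\psi(S)\le E\int(\psi(S+y)-\psi(S))^2d\nu\le\sigma^2+2ME\langle u(S),S\rangle\le\sigma^2+2MEq(S).$$
Also $\operatorname{Var}\psi(G)\le\sigma^2$ by the Gaussian Poincaré inequality. The variance of a function of independent arguments is at most the sum of its mean conditional variances, which proves the claim. ∎

The main result of this section is the following.

**Proposition 2.1.** *There is a nondecreasing function $t_0:\mathbb N\to[1,\infty)$ with the following property. Let $\mathsf B,\mathsf E,\mathsf M$ be compact convex symmetric sets, where $\mathsf B$ and $\mathsf M$ have nonempty interior. Suppose that*

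*(a) $\nu$ is concentrated on $\mathsf M$, and $|\sigma_S-\sigma_G|\le H_{\mathsf E}$;*

*(b) the gauge of $\mathsf B$ is at most $q+\sum_{i=1}^N|\langle u_i,\cdot\rangle|$, where $q$ is a seminorm, $Eq(V)\le1$ and $\sigma_V(u_i)\le N$ for $V=S,G$.*

*Then $S$, $G$ and a variable $\xi\ge0$ can be defined on one probability space so that $P(\xi>t)\le2e^{-t^2/2}$ for $t\ge t_0(N)$, and*
$$S-G\in\tfrac14\xi^2\mathsf M+88\big(\mathsf B+\xi\mathsf E+\xi^{3/2}\mathsf M\big)\quad\text{a.s.}$$

The proof needs three lemmas. In them, "large $t$" means that $t$ exceeds a number depending only on $N$, and on $\kappa$ where that parameter occurs.

For $t\ge1$ let $\|\cdot\|$ be the norm with unit ball $\mathsf B_t=\mathsf B+t\mathsf E+t^{3/2}\mathsf M$, and let $\mathcal U$ be its dual unit ball. By (b), $E\|G\|\le2N^2$. Hence, with $\beta=4N^2$,
$$H_{\mathsf M}\le t^{-3/2},\qquad|\sigma_S-\sigma_G|\le1/t,\qquad\sigma_V\le\beta\qquad\text{on }\mathcal U.\tag{2.3}$$
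In particular $\mathcal K_V\subset\beta\mathsf B_t$, and each of $t\mathcal K_S$, $t\mathcal K_G$ lies within distance 1 of the other.

By the Hahn–Banach theorem every $u\in\mathcal U$ has the form $u'+\sum\theta_iu_i$, with $|\langle u',\cdot\rangle|\le q$ and $|\theta_i|\le1$. Sorting each $\theta_i$ into intervals of length $N^{-2}$ splits $\mathcal U$ into at most $(2N^2)^N$ *pieces*. If $u,\tilde u$ lie in the same piece, then
$$|\langle u-\tilde u,\cdot\rangle|\le\bar q:=2q+N^{-2}\sum_i|\langle u_i,\cdot\rangle|,\qquad E\bar q(V)\le3.\tag{2.4}$$

**Lemma 2.2.** *Put $\Omega_S(t)=t\mathcal K_S+\frac14t^2\mathsf M+25\mathsf B_t$ and $\Omega_G(t)=t\mathcal K_G+25\mathsf B_t$. For large $t$, $P(V\notin\Omega_V(t))\le e^{-t^2/2}$.*

*Proof.* Cut each piece into at most $(\beta t+1)(t+1)$ slices, on each of which $t\sigma_S$ and $t^2H_{\mathsf M}/4$ vary by at most 1. By (2.4), the supremum of $\langle u,S\rangle$ over a slice has mean at most 3. Apply (2.1) to each slice with $\sqrt{2\lambda}=t+1/\beta$, and use (2.3). We obtain
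$$\langle u,S\rangle\le t\sigma_S(u)+\tfrac14t^2H_{\mathsf M}(u)+25\quad\text{for all }u\in\mathcal U,$$
outside an event of probability at most $(2N^2)^N(\beta t+1)(t+1)e^{-t^2/2-t/\beta}$. For large $t$ this is at most $e^{-t^2/2}$. The displayed inequalities imply $S\in\Omega_S(t)$. The proof for $G$ is the same, with $M=0$. ∎

Call a measurable function $\rho$ *admissible* if $0\le\rho\le2$ and $\int(\rho-1)^2d\nu\le t^2$. Let $S^\rho$ be defined like $S$, with intensity $\rho\nu$.

**Lemma 2.3.** *Let $\kappa>0$. For large $t$ there is a map $\pi$ from $\mathcal U$ onto a set $\mathcal U_0\subset\mathcal U$, whose size is bounded in terms of $N$ and $\kappa$, such that*
$$P\Big(\sup_{u\in\mathcal U}|\langle u-\pi u,Y\rangle|>43\Big)\le\kappa/3\tag{2.5}$$
*for $Y=G$ and for $Y=S^\rho$ with $\rho$ admissible. Moreover, $S$ and $G$ can be coupled so that $P(\|S-G\|>87)\le\kappa$.*

*Proof.* By Sudakov's inequality the pieces can be cut into sets of $\sigma_G$-diameter at most $\delta$, whose number is bounded in terms of $N$ and $\delta$. Let $\pi$ select one point from each set.

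Since $\rho\nu\le2\nu$, Jensen's inequality gives $E\bar q(S^\rho)\le6$. So the supremum in (2.5) has mean at most 6. The standard deviations involved are at most $\sqrt2(\delta+2/t)$, and the jumps are at most $2t^{-3/2}$. Now (2.5) follows from (2.1) on taking $\delta$ small and $t$ large.

By (2.3), Cauchy–Schwarz and polarization, the covariances of $(\langle u,S^\rho\rangle)_{u\in\mathcal U_0}$ and $(\langle u,G\rangle)_{u\in\mathcal U_0}$ are bounded, and they differ by at most $\beta t^{-1/2}+4\beta/t$. Also $\int|\langle u,y\rangle|^3\rho\,d\nu\le2\beta^2t^{-3/2}$. Expansion of the characteristic functions therefore shows the following.

(∗) Every sequence of instances with $N,\kappa$ fixed and $t\to\infty$ has a subsequence along which these two vectors have the same Gaussian limit.

Their Prokhorov distance thus tends to zero uniformly as $t\to\infty$. Take $\rho=1$ and couple them, by Strassen's theorem, to within 1 in the maximum norm outside probability $\kappa/3$. Extend this to a coupling of $S$ and $G$, and use (2.5). ∎

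**Lemma 2.4.** *For large $t$,*
$$P(G\in z+4\mathsf B_t)\ge e^{-t^2/2},\qquad z\in t\mathcal K_G,$$
$$P\big(S\in z+\tfrac14t^2\mathsf M+48\mathsf B_t\big)\ge e^{-t^2/2},\qquad z\in t\mathcal K_S.$$

*Proof.* Put $s=t-1/\beta$ and $z'=(s/t)z$, so that $\|z-z'\|\le1$. A symmetric convex set and a symmetric slab are positively correlated under a centered Gaussian law (Šidák (1967)). Hence
$$P(\|G\|\le3)\ge P(q(G)\le2)\prod_iP(|\langle u_i,G\rangle|\le1/N)\ge p_0>0,$$
where $p_0$ depends only on $N$. For $z\in t\mathcal K_G$, the Cameron–Martin formula and symmetry give $P(\|G-z'\|\le3)\ge p_0e^{-s^2/2}$. This proves the first claim.

For the second, write $z'=\int yw\,d\nu$ with $\int w^2d\nu\le s^2$, and set
$$\rho=(1+w/2)_+^2\quad\text{where }w\le0,\qquad\rho=1+\min(w,1)\quad\text{where }w>0.$$
Then $0\le\rho\le2$ and
$$|\rho-1|\le|w|,\qquad|\rho-1-w|\le w^2/4,\qquad\varphi(\rho-1)\le w^2/2.\tag{2.6}$$
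The first inequality is clear, and the second uses $|w|-1\le w^2/4$. The third is clear unless $-2\le w\le0$. In that case put $v=1+w/2$. The function $2(1-v)^2-\varphi(v^2-1)$ vanishes at $v=1$ and has derivative $-4\varphi(v-1)\le0$, so it is nonnegative on $[0,1]$.

By (2.6), $\rho$ is admissible, and $\bar z:=\int y(\rho-1)d\nu$ belongs to $z'+\frac14t^2\mathsf M$. Let $P_\rho$ be the law under which $\Pi$ has intensity $\rho\nu$. Under $P_\rho$, the vector $S-\bar z$ has the law of $S^\rho$, and
$$\log\frac{dP_\rho}{dP}=\int\varphi(\rho-1)d\nu+t\zeta\le\frac{s^2}2+t\zeta,\qquad\zeta=\frac1t\int\log\rho\;d(\Pi-\rho\nu).$$

On $[0,2]$ we have $\rho|\log\rho|^j\le C(\rho-1)^2$ for $j=2,3$. So $\zeta$ has bounded variance, and its Lévy measure has third absolute moment $O(1/t)$. Apply Lemma 2.3 with $\kappa=p_0/4$. In (∗) we may adjoin the coordinate $\zeta$ and obtain a centered Gaussian limit $(Y,\zeta_\infty)$.

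Since $Y$ is also the limit of the vectors formed from $G$, we have $P(|Y|_\infty\le3)\ge p_0$. By symmetry, $P(|Y|_\infty\le3,\ \zeta_\infty\le0)\ge p_0/2$. Thus, for large $t$,
$$P_\rho\Big(\max_{u\in\mathcal U_0}|\langle u,S-\bar z\rangle|<4,\ \zeta<\frac1{2\beta}\Big)\ge\frac{p_0}3.$$
By (2.5), $P_\rho(\|S-\bar z\|\le47,\ \zeta<1/(2\beta))\ge p_0/4$. Changing the measure back gives, for large $t$,
$$P(\|S-\bar z\|\le47)\ge\frac{p_0}4\exp\Big(-\frac{s^2}2-\frac t{2\beta}\Big)\ge e^{-t^2/2}.\qquad∎$$

*Proof of Proposition 2.1.* Put $\mathsf R_t=\frac14t^2\mathsf M+88\mathsf B_t$. Choose $t_*\ge2$ so that Lemmas 2.2 and 2.4 hold for $t\ge t_*$. If $\{V,V'\}=\{S,G\}$, then Lemma 2.4 and (2.3) give
$$P(V'\in v+\mathsf R_t)\ge e^{-t^2/2}\qquad\text{for }v\in\Omega_V(t),\ t\ge t_*.\tag{2.7}$$
Note that the term $\frac14t^2\mathsf M$ is used only once in each direction.

Let $p_*=e^{-t_*^2/2}$, and let $\Phi$ be the standard normal distribution function. Choose $0<\kappa\le p_*/2$ so that
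$$\Phi(\Phi^{-1}(p)+1/\beta)\ge p+\kappa\qquad\text{for }p_*/2\le p\le1-p_*.\tag{2.8}$$
Then choose $t_0\ge t_*$ so that Lemma 2.3 holds for $t\ge t_0$.

The sets $\Omega_V(t)$ vary continuously and exhaust the space, and each lies in the interior of the later ones. So $\tau_V(v)=\min\{t\ge t_0:v\in\Omega_V(t)\}$ is continuous, and
$$\mathcal R=\{(v,v'):v-v'\in\mathsf R_{\tau_S(v)\vee\tau_G(v')}\}$$
is closed. By Strassen (1965, Theorem 11), a coupling concentrated on $\mathcal R$ exists if
$$P(S\in A)+P(G\in B)\le1\tag{2.9}$$
for all compact $A,B$ such that $A\times B$ does not meet $\mathcal R$. We check this, assuming that both probabilities are positive.

Suppose first that $P(S\in A)\le p_*$, and take $t>t_*$ with $e^{-t^2/2}<P(S\in A)$. By Lemma 2.2 there is $v\in A\cap\Omega_S(t)$. Put $t'=t\wedge\tau_S(v)$. Then $v\in\Omega_S(t')$, and $v+\mathsf R_{t'}$ does not meet $B$. By (2.7), $P(G\notin B)\ge e^{-t^2/2}$. Letting $e^{-t^2/2}$ increase to $P(S\in A)$ gives (2.9). The case $P(G\in B)\le p_*$ is symmetric.

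Now suppose that both probabilities exceed $p_*$, and put $A'=A+87\mathsf B_{t_0}$. Lemma 2.3 gives $P(G\in A')\ge P(S\in A)-\kappa$. The set $A'+\beta^{-1}\mathcal K_G$ lies in $A+88\mathsf B_{t_0}$, so it does not meet $B$. In particular $p_*/2\le P(G\in A')\le1-p_*$. The Gaussian isoperimetric inequality (Borell (1975)) and (2.8) yield
$$P(G\notin B)\ge\Phi\big(\Phi^{-1}(P(G\in A'))+1/\beta\big)\ge P(S\in A).$$

This proves (2.9). Take $\xi=\tau_S(S)\vee\tau_G(G)$. Its tail bound follows from Lemma 2.2. ∎

## 3. PROOFS OF THE THEOREMS

By scaling we take $K=1$. Theorems 1.1 and 1.3 will both follow from one proposition about Poisson processes.

Let $Q$ be a probability measure on $\mathbb R^d$. On $(0,\infty)\times\mathbb R^d$, let $\Pi$ now be a Poisson process with intensity $dt\,d\mathbb P$, let $S(\phi)$ be the compensated integral of $\phi$, and let $G$ be the isonormal process for $dt\,dQ$. Write $V_t(g)=V(1_{(0,t]}\otimes g)$.

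List the points of $\Pi$ in time order as $(\tau_i,X_i)$. The $X_i$ are i.i.d. $\mathbb P$, the increments $G_i-G_{i-1}$ are i.i.d. $Q$-Brownian motions, and
$$\sum_{i\le n}(g(X_i)-\mathbb Pg)=S_{\tau_n}(g)+(\tau_n-n)\mathbb Pg,\qquad\tau_n-n=O(\sqrt{nLLn})\ \text{ a.s.}\tag{3.1}$$
If $U_j$ are the partial sums of i.i.d. centered processes, then $E\|U_j\|$ is nondecreasing and subadditive. So for an independent random index $R$ and any $N\ge1$,
$$E\|U_R\|\le(1+ER/N)\,E\|U_N\|.\tag{3.2}$$

Put $I_0=(0,4]$ and $I_j=(2^{j+1},2^{j+2}]$ for $j\ge1$. Suppose that each $I_j\times\mathbb R^d$ is split, up to a null set, into countably many *cells* $c$.

We are also given countably many *tests*. A test $T$ consists of a rank $k\ge1$, a number $a>0$, and a countable class $\mathcal G$ of functions bounded by 1, with a pseudometric $e$. Set
$$s=\sqrt{2^ka},\qquad\mathcal H_T=\{s^{-1}1_{(0,t]}\otimes g:\ 0\le t\le2^{k+2},\ g\in\mathcal G\}.$$
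Certain cells have a *level* $l=l(T,c)\in\{1,2,\ldots\}$, and the members of $\mathcal H_T$ vanish on all other cells. We assume the following, with a fixed constant $C$ and numbers $\varepsilon_k\to0$.

**(T.i)** If $c\subset I_j\times\mathbb R^d$ has level $l$, then $j\le k$ and $l\ge k-j+1$. Each test gives level $l$ to at most $l$ cells, and each cell has level $l$ for at most $2l$ tests.

**(T.ii)** $\operatorname{Var}V(\phi1_c)\le C2^{-l}$ for $\phi\in\mathcal H_T$.

**(T.iii)** Each $(\mathcal G,e)$ is covered by $N(\delta)$ open balls of radius $\delta$, where the nonincreasing function $N(\cdot)$ does not depend on $T$. Also $(\mathbb P+Q)(g-g')^2\le Ca(e(g,g')^2+\varepsilon_k^2)$.

**(T.iv)** There are numbers $\epsilon_{T,c}\ge0$ with $\sum_{c:\,l\le k/2}\epsilon_{T,c}^2\le C\varepsilon_k^2$ such that, for $\phi\in\mathcal H_T$ and $\phi'\in\mathcal H_{T'}$,
$$\big|E[S(\phi1_c)S(\phi'1_c)]-E[G(\phi1_c)G(\phi'1_c)]\big|\le\epsilon_{T,c}\,\epsilon_{T',c}.$$

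Define
$$\omega_T(\delta)=\max_{V=S,G}s^{-1}E\sup_{e(g,g')<\delta}|V_{2^k}(g-g')|,$$
which we assume finite, and
$$Z_T=s^{-1}\sup\big\{|S_{t'}(g)-G_t(g)|:\ g\in\mathcal G,\ t,t'\le2^{k+2},\ |t-t'|\le2^{2k/3}\big\}.$$

**Proposition 3.1.** *Under these assumptions there are numbers $\delta_k\downarrow0$ and a coupling of $\Pi$ and $G$ such that, for all $\eta>0$ and $\lambda\ge1$, all large $k$ and all tests of rank $k$,*
$$P\Big(Z_T>\eta+\Big(\frac\lambda2+\eta\Big)\frac{Lk}s+C_{\eta,\lambda}\big(\omega_T(\delta_k)+\varepsilon_k\sqrt{Lk}\big)\Big)\le k^{-\lambda}.$$

*Proof.* Call a number *negligible* if it is at most
$$C\big(\omega_T(\delta_k)+\varepsilon_k\sqrt{Lk}\big)+o(1+Lk/s),$$
uniformly over the tests of rank $k\to\infty$.

Put $l_k=\lceil4LLk\rceil$, and discard the finitely many ranks with $l_k>k/2$. Write $c\sim T$, and call $c$ and $T$ *linked*, if $l(T,c)\le l_k$. A test is linked to at most $l_k^2$ cells. A cell in $I_j\times\mathbb R^d$ is linked to finitely many tests, whose ranks lie in $[j,2j]$.

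*Step 1: a coarse net.* Let $R_k=\lceil(N(\delta_k)/\delta_k)^4\rceil$. For $\phi=s^{-1}1_{(0,t]}\otimes g$, obtain $\pi\phi$ by replacing $g$ by a net point within distance less than $\delta_k$, and rounding $t$ down to a multiple of $2^{k+2}/R_k$. The map $\pi$ takes at most $N_k=(R_k+1)N(\delta_k)$ values. We let $\delta_k\le1$ decrease so slowly that $N_k\le\sqrt{Lk}$ for large $k$. A second restriction of this kind will be made in (3.6).

By (T.i) and (T.ii), $(\mathbb P+Q)g^2\le Ca$. By (T.iii), $V(\phi-\pi\phi)$ therefore has standard deviation at most $C(\delta_k+\varepsilon_k)$. Moreover,
$$w:=\max_VE\sup_{\phi\in\mathcal H_T}|V(\phi-\pi\phi)|\le C\big(\omega_T(\delta_k)+\delta_k+N_k/s\big).\tag{3.3}$$
Indeed, changing $g$ contributes at most $C\omega_T(\delta_k)$, by symmetrization and Lévy's inequality. For one net point and one of the $R_k$ time intervals, Doob's inequality bounds the fourth moment of the maximal increment by $C(R_k^{-2}+R_k^{-1}s^{-2})$. So rounding $t$ contributes at most $CN(\delta_k)(R_k^{-1/4}+s^{-1/2})\le C(\delta_k+N_k/s)$. This proves (3.3), and $w$ is negligible.

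*Step 2: the remainders.* Choose a finite set $\mathcal H_T^*\subset\mathcal H_T$ containing the range of $\pi$, with the following property. Each $\phi$ has an approximant $\phi^*\in\mathcal H_T^*$ such that $\pi\phi^*=\pi\phi$ and $V(\phi-\phi^*)$ has standard deviation at most $C(1/Lk+\varepsilon_k)$. This is possible by (T.iii), applied within each fibre of $\pi$.

Let $F$ be the union of the cells not linked to $T$, and consider the three families
$$V(\phi-\phi^*),\qquad V(\phi^*1_F),\qquad s^{-1}(S_{t'}(g)-S_t(g))\ \text{ with }|t-t'|\le2^{2k/3}.$$
All have standard deviations at most $C(1/Lk+\varepsilon_k)$; for the second this follows from $\sum_{l>l_k}l2^{-l}\le C(Lk)^{-2}$. All have jumps at most $2/s$.

Their absolute suprema have means at most $2w$, $w+CN_k/Lk$ and $4w$, respectively. The second bound uses Jensen's inequality. The third holds because a short interval contains at most one grid time, and a.s. no point of $\Pi$ occurs at a grid time.

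Fact 2.1 extends to these families by monotone convergence. By (2.2), outside probability $k^{-\lambda}/2$ the sum of all these suprema is at most $\eta Lk/(2s)$ plus $C_{\eta,\lambda}$ times a negligible number. It remains to control
$$Z_T^*=\max_{\phi\in\mathcal H_T^*}\Big|\sum_{c\sim T}\big(S(\phi1_c)-G(\phi1_c)\big)\Big|.$$

*Step 3: potentials.* Number the cells $c=1,2,\ldots$. Let $V^c$ be the finite vector $(V(\phi1_c))$, indexed by the pairs $(T,\phi)$ with $T\sim c$ and $\phi\in\mathcal H_T^*$. On the coordinates belonging to $T$, put
$$q_T(y)=\max_\phi|y(\phi)-y(\pi\phi)|,\qquad p_T(y)=\max_\phi|y(\pi\phi)|.$$
Let $Y^c$ be independent vectors, each formed from $S^c$ and $G^c$ like the sum in Lemma 2.1. Define
$$\psi_{T,c}(y)=Eq_T\Big(y+\sum_{c'>c,\ c'\sim T}Y^{c'}\Big).$$
These functions are convex and 1-Lipschitz for $q_T$. By Jensen's inequality, $\psi_{T,0}(0)\le3w$, $Eq_T(S^c)\le w$, and for $c\sim T$,
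$$\psi_{T,c}(y)\le E\psi_{T,c}(y+Y^c)=\psi_{T,c-1}(y).\tag{3.4}$$

The standard deviation of $V((\phi-\pi\phi)1_c)$ is at most $C\min(\delta_k+\varepsilon_k,2^{-l/2})$. By Lemma 2.1, that of $\psi_{T,c}(y+Y^c)$ is at most
$$v_{T,c}=C\big((\delta_k+\varepsilon_k)^{1/2}2^{-l/4}+(w/s)^{1/2}\big),$$
where we take $C\ge1$. Put $r_{T,c}=l^3v_{T,c}$. Then $r_{T,c}\ge\delta_k2^{-l/4}$, and
$$\sum_{c\sim T}r_{T,c}\le o(1)+Cl_k^5(w/s)^{1/2}\le o(1)+C(w+l_k^{10}/s),\tag{3.5}$$
which is negligible.

*Step 4: one cell.* Fix $c\subset I_j\times\mathbb R^d$ and arbitrary vectors $D_T$ for $T\sim c$. Let $\mathsf B^c$ be the set of $y$ such that, for every $T\sim c$ and both signs,
$$\psi_{T,c}(D_T\pm y)\le\psi_{T,c-1}(D_T)+r_{T,c},\qquad p_T(y)\le r_{T,c}.$$
This set is compact, convex and symmetric, and by (3.4) it has nonempty interior. We check condition (b) of Proposition 2.1 for $9\mathsf B^c$.

Let $q_1$ be the gauge of the set defined by the constraints on $\psi$ alone. By convexity and (3.4),
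$$q_1(y)\le1+\sum_{T\sim c}\sum_\pm|\psi_{T,c}(D_T\pm y)-\psi_{T,c-1}(D_T)|/r_{T,c}.$$
Since $Y^c$ is symmetric,
$$Eq_1(V^c)\le Eq_1(Y^c)\le1+\sum_l4l^{-2}<8.$$

The gauge for the remaining constraints is at most the sum of $|y(\phi)|/r_{T,c}$ over $T\sim c$ and $\phi$ in the range of $\pi$. At level $l$ there are at most $2lN_{2j}$ such functionals, each with standard deviation at most $C2^{-l/4}/\delta_{2j}$ under $V^c$. Beyond a level depending only on $\delta_{2j}$, their sum has mean at most 1. Absorb that part into $q_1$.

Condition (b) now holds for $9\mathsf B^c$, with an integer $N^*(\delta_{2j})$ that depends neither on the cell nor on the $D_T$. Our second requirement on $(\delta_k)$ is
$$t_0(N^*(\delta_{2j}))\le(Lj)^{1/4}\quad\text{for large }j.\tag{3.6}$$

Let $\mathsf M$ and $\mathsf E$ be the boxes with half-sides $1/s$ and $\epsilon_{T,c}$ in the coordinates of $T$. By (T.iv), $|\sigma_{S^c}-\sigma_{G^c}|^2\le|\sigma_{S^c}^2-\sigma_{G^c}^2|\le H_{\mathsf E}^2$, so condition (a) holds as well. Proposition 2.1 and a measurable selection give a coupling with $S^c-G^c=792y^c+z^c$, where $y^c\in\mathsf B^c$ and, in the coordinates of $T$,
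$$|z^c(\phi)|\le\frac{\xi_c^2}{4s}+88\Big(\epsilon_{T,c}\xi_c+\frac{\xi_c^{3/2}}s\Big).\tag{3.7}$$

*Step 5: all cells.* Carry out Step 4 successively for $c=1,2,\ldots$, with fresh randomness each time. Take for $D_T$ the sum of the earlier $y^{c'}$ with $c'\sim T$, rounded to a lattice with $q_T$-error at most $r_{T,c}$. Because of the rounding only countably many couplings occur, so the procedure is measurable.

Given the past, $S^c$ and $G^c$ each have their prescribed law. Hence each of the sequences $(S^c)$ and $(G^c)$ has the correct joint law. We extend them to $\Pi$ and $G$ by regular conditional distributions.

At each linked cell, the potential $\psi_{T,c}$ of the running sum of the $y^{c'}$ grows by at most $3r_{T,c}$, rounding included. After the last linked cell the potential equals $q_T$. Adding the bounds for $p_T$ gives
$$\max_{\phi\in\mathcal H_T^*}\Big|\sum_{c\sim T}y^c(\phi)\Big|\le3w+4\sum_{c\sim T}r_{T,c},$$
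which is negligible by (3.3) and (3.5).

Finally, fix $0<\theta<\frac12$. By (3.6), for $c\sim T$ and large $k$, the conditional mean of $\exp(\theta\xi_c^2)$ given the past is at most $C_\theta\exp(\sqrt{Lk})$. There are at most $l_k^2$ linked cells, so
$$E\exp\Big(\theta\sum_{c\sim T}\xi_c^2\Big)\le e^{o(Lk)}.$$
Taking $\theta$ close to $\frac12$ shows that $\sum_{c\sim T}\xi_c^2\le(2\lambda+\eta)Lk$ outside probability $k^{-\lambda}/2$.

On that event the first terms in (3.7) add up to at most $(\lambda/2+\eta/4)Lk/s$. By (T.iv) and Hölder's inequality, the others add up to at most
$$C_{\eta,\lambda}\big(\varepsilon_k\sqrt{Lk}+l_k^{1/2}(Lk)^{3/4}/s\big).$$
This bounds $Z_T^*$, and with Step 2 it proves the proposition. ∎

Put $\mathcal G_m=\{f_m:f\in\mathcal F\}$. By (F.ii), these classes decrease with $m$. In tests we use the countable subclass of $\mathcal F$. The resulting bounds extend to all of $\mathcal G_m$ by bounded pointwise convergence and continuity of the Gaussian paths.

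**Proof of Theorem 1.1.** Let $Q$ be the translate of $P_0$ by $x$, and put $W_i(f)=(G_i-G_{i-1})(f(\cdot-x))$. The cells are the sets $I_j\times\mathbb R^d$. There is one test of each rank $k$, with $\mathcal G=\mathcal G_{2^k}$, $a=a_{2^k}$, the pseudometric inherited from $e_0$, and levels $l=k-j+1$ for $j\le k$. Set
$$\varepsilon_k^2=\sum_{l\ge1}\min(\Delta_{2^{k+1}},2^{-l/2}).$$
Since $\mathbb P(f_mf'_m)=a_mP_m(ff')$ and $Q(f_mf'_m)=b_mP_0(ff')$, conditions (T.i)–(T.iii) hold.

For (T.iv), consider cell $j$ and tests of ranks $k'\ge k\ge j$. Both spatial functions belong to $\mathcal G_{2^k}$, and $s'\ge s/C$ by (A). So the two covariances differ by at most $C\Delta_{4^j}$. By (T.ii) they also differ by at most $C2^{-(l+l')/2}$. We may therefore take $\epsilon_{T,c}^2=C\min(\Delta_{4^j},2^{-l/2})$. If $l\le k/2$ then $4^j\ge2^{k+1}$, and (T.iv) follows.

Let $2^k\le n<2^{k+1}$. Then $\mathcal G_n\subset\mathcal G_{2^k}$, $s\le C\sqrt{na_n}$, $Lk\sim LLn$ and $\varepsilon_k\sqrt{Lk}\le C\gamma_n$.

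The Gaussian part of $\omega_T(\delta_k)$ tends to zero because $\mathcal F$ is pregaussian. For the Poisson part, write
$$S_{2^k}(g)=\sum_{i\le R}(g(X_i)-\mathbb Pg)+(R-2^k)\mathbb Pg,$$
where $R$ is Poisson with mean $2^k$. By (3.2), $\omega_T(\delta_k)\le2\omega_n(\delta_k)+o(1)$.

We have $\sqrt{nb_n}\,\tilde W_n(f)=G_n(f_n)$. Also $\sup_{\mathcal H_T}|G|=O(\sqrt{Lk})$ a.s., by Lévy's inequality, (2.1) and the Borel–Cantelli lemma. Hence (3.1) gives, a.s. for large $n$,
$$\|L_n-\tilde W_n\|_{\mathcal F}\le\frac{sZ_T}{\sqrt{na_n}}+C\big(\sqrt{a_n}+|b_n/a_n-1|\big)\sqrt{LLn}.$$
The last term is at most $C\gamma_n$. Apply Proposition 3.1 with $\lambda=1+\eta$, for rational $\eta>0$, and use the Borel–Cantelli lemma. After reindexing $\delta_k$ by $n$ and renaming $\eta$, this is (1.3). ∎

**Proof of Theorem 1.2.** Put $n_k=(k!)^2$, so that $LLn_k\sim Lk$, and fix $\mu>0$. By (A), $a_m\to0$, $a_{m+1}/a_m\to1$ and $n_ka_{n_k}/Lk\to\infty$. So there are $m_k\ge n_k$ with $n_ka_{m_k}\sim\mu Lk$. Set
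$$U_k=\sum_{i\le n_k}\big(f_{m_k}(X_i)-\mathbb Pf_{m_k}\big),\qquad Y_k=\sqrt{a_{n_k}/b_{n_k}}\sum_{i\le n_k}W_i(f\circ h_{m_k}^{-1}).$$
By (F.ii),
$$\sqrt{n_ka_{n_k}}\,\|L_{n_k}-\tilde W_{n_k}\|_{\mathcal F}\ge|U_k-Y_k|.$$

In either sum the terms with $i\le n_{k-1}$ have total variance $O(Lk/k^2)$, so their contribution tends to zero a.s. The remaining parts of the $Y_k$ are independent normal variables, with variances asymptotic to $\mu P_0f^2\,Lk$. Hence
$$\limsup_k\pm Y_k/Lk=\sqrt{2\mu P_0f^2}\quad\text{a.s.}\tag{3.8}$$

If $f\ge0$, then $U_k\ge-(\mu P_0f+o(1))Lk$. The lim sup in (1.4) is therefore at least $\sqrt{2\mu P_0f^2}-\mu P_0f$. The choice $\mu=P_0f^2/(2(P_0f)^2)$ gives the stated constant.

For general $f$ there is $c>0$ such that, for each large $m$, one of the sets $\{f>c\}$ and $\{f<-c\}$ has $P_m$-measure at least $c$. Put $\theta=\mu^{1/4}$, $j=\lceil\theta Lk\rceil$ and $n'=n_k-n_{k-1}$. Consider the event that exactly $j$ of the $X_i$ with $n_{k-1}<i\le n_k$ lie in $A_{m_k}$, and that all of them lie in the image of that set. Its probability is at least
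$$(cn'a_{m_k}/j)^j(1-a_{m_k})^{n'}=\exp\Big(-\Big(\theta\log\frac\theta{c\mu}+\mu+o(1)\Big)Lk\Big).$$
For small $\mu$ this eventually exceeds $1/k$. These events are independent, so $\limsup|U_k|/Lk\ge c\mu^{1/4}-\mu$ a.s. For small $\mu$ this is strictly larger than the right side of (3.8), which proves (1.4). ∎

**Proof of Corollary 1.1.** If $L_n\Rightarrow W_1$, the suprema defining $\omega_n(\delta_n)$ tend to zero in probability. The summands of $L_m$ are uniformly small, so $\omega_n(\delta_n)\to0$ by the Hoffmann-Jørgensen inequality. Theorem 1.1 now gives sufficiency in (a) and the upper bound in (b).

Conversely, $\|L_n-\tilde W_n\|_{\mathcal F}\to0$ a.s. implies $L_n\Rightarrow W_1$, since each $\tilde W_n$ has the law of $W_1$. The lower bound in (b) is Theorem 1.2.

It remains to show that the bandwidth condition in (a) is necessary. Suppose that $na_n\le C(LLn)^2$ for infinitely many $n$. For such an $n$, let $k^*$ be the largest $k$ with $n_k\le n$. By (A),
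$$n_ka_{n_k}\le2C(LLn_k)^2\qquad\text{for }k^*/2\le k\le k^*,$$
provided that $n$ is large. Thus the set $\mathcal N$ of all $k$ satisfying this inequality has $\sum_{k\in\mathcal N}1/k=\infty$. Both uses of the second Borel–Cantelli lemma in the proof of Theorem 1.2 remain valid along $\mathcal N$. It follows that $\limsup\|L_n-\tilde W_n\|_{\mathcal F}\ge c(f)/\sqrt{2C}$ a.s. for every construction. ∎

**Proof of Theorem 1.3.** Take $Q=\mathbb P$ and $\varepsilon_k=\epsilon_{T,c}=0$. Define $i(m)$ by $2^{-i(m)-1}<a_m\le2^{-i(m)}$. Call $m\ge1$ *leading* if it is the least index with its value of $i(m)$. Add a leading index 0, with $\mathcal G_0=\{1\}$, $a_0=1$ and $i(0)=0$.

The tests of rank $k$ are given by $\mathcal G_m$ and $a_m$, for leading $m$ with $i(m)\le k$. For $m\ge1$ the pseudometric is inherited from $e_m$. There are at most $k+2$ tests of rank $k$.

Put $D_0=\mathbb R^d$. For $i\ge1$ let $D_i=A_1\cap\cdots\cap A_m$, where $m$ is the least index with $a_m\le2^{-i}$, and let $D_i=\emptyset$ if there is no such index. These sets decrease, $\mathbb P(D_i)\le2^{-i}$, and the members of $\mathcal G_m$ vanish off $D_{i(m)}$. Take as cells the sets $I_j\times(D_i\setminus D_{i+1})$, with levels
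$$l=(k-j)+(i-i(m))+1,\qquad j\le k,\ i\ge i(m).$$
Then (T.i) holds, and the variance in (T.ii) is at most $16\cdot2^{-l}$. Condition (T.iii) follows from (U), and (T.iv) is trivial.

For fixed $m$, let $N\to\infty$ in (U) and apply the finite-dimensional central limit theorem. This shows that the Gaussian processes have uniformly continuous versions, and that the Gaussian part of $\omega_T(\delta_k)$ tends to zero uniformly in $T$.

The process $S_{2^k}(f_m)$ has the law of $U_R(f)+(R-s^2)P_mf$, where $U_N=\sqrt N\alpha_N^{(m)}$ and $R$ is an independent Poisson variable with mean $s^2$. By (3.2) with $N=\lceil s^2\rceil$, and by (U), the Poisson part of $\omega_T(\delta_k)$ tends to zero uniformly over tests with $s^2\ge\sqrt{Lk}$. For the other tests it is at most $4s\le4\sqrt{Lk}/s$. Thus $\omega_T(\delta_k)=o(1+Lk/s)$ uniformly.

Only $O(LLk)$ tests of rank $k$ have $s\le(Lk)^2$. Apply Proposition 3.1 to these with $\lambda=1+\eta$. For the others $Lk/s\to0$, and we take $\lambda=3$. The exceptional probabilities are summable. So a.s., for every $\eta>0$, all tests of large rank satisfy
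$$sZ_T\le\eta s+(\tfrac12+\eta)Lk.\tag{3.9}$$

Define the bridges by $B_i(g)=(G_i-G_{i-1})(g-\mathbb Pg)$. Since $S_{\tau_n}(1)=n-\tau_n$, (3.1) gives
$$\sum_{i\le n}\big(g(X_i)-\mathbb Pg-B_i(g)\big)=(S_{\tau_n}-G_n)(g)-\mathbb Pg\,(S_{\tau_n}-G_n)(1).$$
Let $2^k\le n<2^{k+1}$, $na_m\ge1$ and $g\in\mathcal G_m$. Then $i(m)\le k$, so $g$ is covered by a test of rank $k$ with $s^2\le2na_m$. For large $n$, (3.9) bounds the first term on the right. By (3.9) for the index 0, the second term is $a_m\,o(\sqrt n)=o(\sqrt{na_m})$, uniformly in $m$. Dividing by $\sqrt{na_m}$ completes the proof. ∎

## References

Berthet, P., Mason, D. M.: Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes Monogr. Ser.* **51**, 155–172 (2006).

Borell, C.: The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30**, 207–216 (1975).

Bousquet, O.: A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334**, 495–500 (2002).

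Cattaneo, M. D., Masini, R. P., Underwood, W. G.: Higher-order Yurinskii coupling. arXiv:2611.41795 (2026).

Cattaneo, M. D., Yu, R. R.: Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191 (2024).

Deheuvels, P., Mason, D. M.: Functional laws of the iterated logarithm for local empirical processes indexed by sets. *Ann. Probab.* **22**, 1619–1661 (1994).

Dudley, R. M., Philipp, W.: Invariance principles for sums of Banach space valued random elements and empirical processes. *Z. Wahrsch. verw. Gebiete* **62**, 509–552 (1983).

Einmahl, U., Mason, D. M.: Gaussian approximation of local empirical processes indexed by functions. *Probab. Theory Relat. Fields* **107**, 283–311 (1997).

Einmahl, U., Mason, D. M.: Strong approximations to the local empirical process. In: *High Dimensional Probability*, Progr. Probab. **43**, 75–92. Birkhäuser (1998).

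Erdős, P., Rényi, A.: On a new law of large numbers. *J. Analyse Math.* **23**, 103–111 (1970).

Erdős, P., Selfridge, J. L.: On a combinatorial game. *J. Combin. Theory Ser. A* **14**, 298–301 (1973).

Huang, L., Lin, J., Wang, T., Pang, L.: The positivity barrier in empirical-to-Gaussian approximation. arXiv:2612.19842 (2026).

Komlós, J., Major, P., Tusnády, G.: An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. verw. Gebiete* **32**, 111–131 (1975).

Last, G., Penrose, M.: *Lectures on the Poisson Process.* Cambridge University Press (2018).

Ledoux, M., Talagrand, M.: *Probability in Banach Spaces.* Springer (1991).

Mason, D. M.: A strong invariance theorem for the tail empirical process. *Ann. Inst. H. Poincaré Probab. Statist.* **24**, 491–506 (1988).

Rio, E.: Local invariance principles and their application to density estimation. *Probab. Theory Relat. Fields* **98**, 21–45 (1994).

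Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62**, 626–633 (1967).

Strassen, V.: The existence of probability measures with given marginals. *Ann. Math. Statist.* **36**, 423–439 (1965).

Talagrand, M.: Sur l'intégrabilité des vecteurs gaussiens. *Z. Wahrsch. verw. Gebiete* **68**, 1–8 (1984).

van der Vaart, A. W., Wellner, J. A.: *Weak Convergence and Empirical Processes.* Springer (1996).

Varron, D.: Some uniform in bandwidth functional results for the tail uniform empirical and quantile processes. arXiv:1201.5517 (2012).

Zaitsev, A. Yu.: On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Relat. Fields* **74**, 535–566 (1987).
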